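\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LG}{\Lambda_{\mathrm G}}

\title{Minimax noise reduction for high-dimensional time series\\ when the noise distribution is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We observe $T$ values of an $n$-dimensional time series, the sum of a low-dimensional signal and independent i.i.d.\ noise, with $n/T\to\gamma\in(0,1)$. How well can a rule learned from these data extract the signal, up to an affine map, from one new observation? The signal is ergodic, with finite fourth moments and a regular spectrum. The noise may be arbitrarily dependent across coordinates and need not have moments. We restrict only the residual covariance of the regression of its parallel component on its orthogonal component. For one factor we determine the minimax error exactly. It is the larger of two terms, one forced by Gaussian noise and one by intermittent noise. For any fixed number of factors we find the exact threshold in $\gamma$ below which denoising is possible. We also find the minimax excess error up to a factor depending on the spectrum, and exactly in two regimes. The estimator that approaches these limits knows neither the dynamics nor the noise law, but it involves an exhaustive search. It is necessarily nonlinear: in the worst case, no learned linear projection recovers any of the signal.
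\end{abstract}

\section{Introduction}

Many large panels are modelled as a few serially dependent factors observed in white noise. \citet{WD} find the best projection onto the factor space in this model. It regresses the noise parallel to that space on the noise orthogonal to it, and it removes all noise when the signal and noise spaces intersect trivially. Their construction needs no model for the dynamics or for the noise distribution. Their estimation theory, however, keeps the dimension $n$ fixed, while their stock return panel has $n/T\approx0.16$.

This paper asks how much of that ideal performance can be learned when $n$ is proportional to $T$ and the noise distribution remains unspecified. In this regime the sample covariance matrix is inconsistent. Without assumptions such as independent coordinates, its spectrum does not even have a universal limit.

The answer is nevertheless explicit. Consider one factor, with unit variance and continuous positive spectral density $F$, in the case where perfect denoising is possible in the population. We show that the minimax mean squared error on a new observation is
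\begin{equation}\label{eq:intro}
\max\Big\{\gamma,\ \frac1{1+\LG}\Big\},\qquad \LG\text{ the largest root of }\int\frac{F}{1+\Lambda F}=\frac{1-\gamma}{1-\gamma+\Lambda}.
\end{equation}
Here and below, $\int$ is the average over frequencies. In this case the worst case is taken over every i.i.d.\ noise law that permits perfect denoising, with no moment condition.

\paragraph{Our contributions}
First, we construct an estimator whose guarantee does not depend on the noise law (Theorem~\ref{thm:upper}). It alternates between predicting the signal at a date from other dates and regressing that prediction on the panel with the diagonal of the hat matrix removed. The analysis sees the orthogonal noise only through the mean and variance of its leverage scores. This reduces the worst case over all laws to two extremes.

Second, we show that both extremes bind for all estimators (Theorem~\ref{thm:lower}). For one factor, Gaussian noise is least favourable when the signal is weakly predictable. When it is strongly predictable, noise that strikes a fraction $\gamma$ of the dates is strictly worse. Such noise also defeats every learned linear denoiser.

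Third, we deduce \eqref{eq:intro}, its extension to overlapping signal and noise spaces, and a sharp threshold for any fixed number of factors (Corollary~\ref{cor}). These are statistical limits; our estimator does not run in polynomial time.

\paragraph{Related literature}
Estimation of the factor space from lagged covariances goes back to \citet{LYB}, and the search for predictable components to \citet{BT}. \citet{GT} use an oblique projection with diverging $n$, allowing a few diverging noise eigenvalues. \citet{ZC} treat diagonal and sparse noise covariances, and \citet{CYC} estimate loadings without moment constraints. These papers establish convergence rates. Exact phase transitions in the proportional regime have been found for particular spectral methods \citep{LWY,BG}. Exact Bayes errors are known for spiked matrices with correlated priors or known noise covariance \citep{Aubin,ZM}. To our knowledge, these exact results all require Gaussian noise or noise generated from independent coordinates.

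Our method borrows several ideas. Deleting the diagonal of a hat matrix is the device of jackknife instrumental variables \citep{AIK}. The alternation is related to orthogonal approximate message passing \citep{MP}. The final regression is the predictor of \citet{Vovk} and \citet{AW}; see \citet{MVZ} for the need for nonlinear predictors in distribution-free supervised regression. Lemma~\ref{lem:perm} is a variant of the freeness over the diagonal of \citet{Au}, proved with the same tool. The use of the triangular group in the lower bound follows \citet{GKS}.

\section{Methodology}

We observe
\[
y_t=U\xi_t+\varepsilon_t\in\R^n,\qquad t=1,\dots,T,
\]
where $U$ is an unknown $n\times d$ matrix of rank $d$. The number $d$ is fixed and known, and $n/T\to\gamma\in(0,1)$. The law of $\{\xi_t\}$ is fixed, while $U$ and the law of $\varepsilon_t$ may vary with $T$. We write $\Gamma_k=\Cov(\xi_{t+k},\xi_t)$ and $\Sigma=\Gamma_0$.

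Let $a_t=(U^\top U)^{-1}U^\top\varepsilon_t$ be the parallel noise, and let $g_t$ be the coordinates of the noise orthogonal to the columns of $U$. We append a constant $1$ to $y_t$ and to $g_t$. Then $y_t$ is an unknown invertible linear image of $(\xi_t+a_t,g_t)$. Stack the first $N$ values as the rows of $Y$, $\Xi$, $a$ and $G$. With $P_G$ the projection onto the column space of $G$, put
\[
\tilde a=(I-P_G)a,\qquad \hat\Omega_N=\frac{\tilde a^\top\tilde a}{N-\operatorname{rank}G}.
\]
This is the usual residual covariance of the (unobservable) regression of $a_t$ on $g_t$.

\begin{assumption}\label{a1}
The process $\{\xi_t\}$ is strictly stationary, ergodic and centred, with finite fourth moments and a continuous spectral density. No nonzero linear combination of its components is serially uncorrelated.
\end{assumption}

\begin{assumption}\label{a2}
The $\varepsilon_t$ are i.i.d.\ and independent of $\{\xi_t\}$. For some $\Omega\succeq0$ and $\delta_0>0$, we have $\hat\Omega_N\to\Omega$ in probability along every sequence $(1-\delta_0)T\le N\le T$. If $d=1$, only $\hat\Omega_N\le\Omega+\op(1)$ is required.
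\end{assumption}

\begin{assumption}\label{a3}
Let $z_t$ be $\xi_t$ plus independent white noise of covariance $\Omega$. Its spectral density $F$ satisfies $F\succeq f_0I$ for some $f_0>0$.
\end{assumption}

We choose coordinates for $\xi_t$ so that $\int F=\Sigma+\Omega=I$. Then $f_0\le1$.

Assumption~\ref{a2} specifies how much noise is irreducible. It holds with $\Omega=0$ for \emph{every} noise law carried by a subspace that meets the factor space only at the origin. More generally, it holds when $a_t=\beta^\top g_t+\eta_t$, where $g_t$ is arbitrary and $\eta_t$ is independent of $g_t$ with a fixed law of covariance $\Omega$. In that case $z_t=\xi_t+\eta_t$ is the optimally denoised factor of \citet{WD}. For $d=1$, independence of $\eta_t$ and $g_t$ is unnecessary. If $\eta_t^2$ is uniformly integrable, the bound $\|\tilde a\|\le\|\eta\|$ allows any $\Omega>\sup_T\E\eta_t^2/(1-\gamma)$.

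\subsection{Noise reduction by a learned rule}

A procedure maps the sample to a measurable rule $\hat\varphi:\R^n\to\R^p$, with $p$ fixed. Let $(\xi,y)$ be an independent copy of $(\xi_1,y_1)$. Since factors are identified only up to a change of coordinates, we measure the quality of a rule $\varphi$ by
\[
R(\varphi)=\text{the error covariance matrix of the best affine predictor of $\xi$ from $\varphi(y)$}.
\]
A useless rule has $R=\Sigma$. An oracle that returns $z$ has $R_0=\Sigma-\Sigma^2$. The minimax excess error is
\[
\mathcal E^*=\inf_{\hat\varphi}\ \sup\ \limsup_{T\to\infty}\ \E\tr\big(R(\hat\varphi)-R_0\big).
\]
The supremum is over all sequences of models satisfying Assumptions~\ref{a1}--\ref{a3} with given $\gamma$, $(\Gamma_k)$, $\Omega$ and $\delta_0$, and with a fixed bound on $\E\|\xi_t\|^4$ that admits Gaussian signals.

\subsection{Feasible signal-to-noise ratios}

Put $r=(1-\gamma)/\gamma$ and, for $d\times d$ matrices $\Lambda\succeq0$,
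\[
\Psi(\Lambda)=\Big(\int(F^{-1}+\Lambda)^{-1}\Big)^{-1}-\Lambda-I .
\]
If $\{z_t\}$ is seen in white noise of precision $\Lambda$, then $\Psi(\Lambda)$ is the precision that the other dates contribute about $z_0$. We call $\Lambda\succeq0$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\Lambda\preceq r\,\Psi(\Lambda)\qquad\text{and}\qquad\Lambda\preceq rI .
\end{equation}

\begin{lemma}\label{lem:psi}
The map $\Psi$ is continuous and nondecreasing, $0\preceq\Psi\preceq I/f_0$, and $\Psi(\Lambda)\succ0$ if $\Lambda\succ0$. For $0<s\le1$,
\begin{equation}\label{eq:conc}
\Psi(s\Lambda)\succeq s\Psi(\Lambda)+s(1-s)f_0\Psi(\Lambda)^2 .
\end{equation}
The equation $\Lambda=r\Psi(\Lambda)$ has a largest solution $\LG\succeq0$.
\end{lemma}

\begin{proof}
Continuity is clear, so take $\Lambda\succ0$. Observe $\{z_t\}$ in white noise of covariance $\Lambda^{-1}$, and let $q$ be the covariance of the best linear predictor of $z_0$ from the dates $k\ne0$. Assumption~\ref{a1} gives $q\succ0$. Including date $0$ gives the Wiener smoothing error $((I-q)^{-1}+\Lambda)^{-1}=\int(F^{-1}+\Lambda)^{-1}$. Hence $\Psi^{-1}=q^{-1}-I$. Equivalently,
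\begin{equation}\label{eq:filter}
\Psi(\Lambda)^{-1}=\min_b\Big\{\Cov\Big(\sum_{k\ne0}b_kz_k-z_0\Big)+\sum_{k\ne0}b_k\Lambda^{-1}b_k^\top\Big\},
\end{equation}
the minimum being over filters with $\Cov(\sum_{k\neq0} b_kz_k,z_0)=I$. The first term is at least $f_0I$. This gives monotonicity and the upper bound. Using the optimal filter for $\Lambda$ at $s\Lambda$ gives $s\Psi(s\Lambda)^{-1}\preceq\Psi(\Lambda)^{-1}-(1-s)f_0I$, which implies \eqref{eq:conc}. Finally, the iterates of $r\Psi$ started at $(r/f_0)I$ decrease to a solution that dominates all others.
\end{proof}

\subsection{Estimation}\label{sec:est}

The estimator has one tuning constant, a small $\delta>0$. Put $L=\exp(\delta^{-2})$ and $N=\lfloor(1-3\delta)T\rfloor$. Let $P^\circ$ be the projection onto the column space of $Y$ with its diagonal set to zero, and let $S$ be the cyclic shift on $\R^N$.

\emph{Step 1: surrogate responses.} Generate $N\times d$ matrices by
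\begin{equation}\label{eq:iter}
m^{j+1}=\sum_{k\ne0}S^k\,1_{\mathcal B^c}\,P^\circ m^j\,b_{jk},
\end{equation}
where $1_{\mathcal B^c}$ sets the rows in $\mathcal B$ to zero. Neither $P^\circ$ nor $S^k$ lets a date predict itself. Run \eqref{eq:iter} with all combinations of the following choices:
\begin{itemize}
\item $\mathcal B$ is a set of at most $T/\log T$ dates;
\item $m^0$ is obtained by filling the first $\lfloor L^{-7}T\rfloor$ rows with entries from $\delta\mathbb Z\cap[-1/\delta,1/\delta]$, filling the rest with zeros, and centring the columns;
\item $(b_{jk})$ is one of the first $T$ members of a fixed enumeration of all finite arrays of rational $d\times d$ matrices.
\end{itemize}
Keep the final iterates $m$ with $\|m\|\le\sqrt T/\delta$.

\emph{Step 2: candidate rules.} Take any $N'\in[N+\delta T,N+2\delta T]$ and $t_0\in(N,N']$. Let $Y_0$ have rows $y_t^\top$ for $t\le N'$, $t\ne t_0$. Extend $m$ by zeros and put
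\begin{equation}\label{eq:rule}
\varphi(y)=m^\top Y_0\,(Y_0^\top Y_0+yy^\top)^+y,\qquad \psi=\varphi\cdot\min(1,L/\|\varphi\|).
\end{equation}
Thus $\varphi(y)$ is the fitted value at $y$ when $y$ is added to the design with response zero.

\emph{Step 3: selection.} All sample moments in this step use the last $\lfloor\delta T\rfloor$ observations. Retain the candidates $\psi_i$ whose sample mean of $\|\psi_i\|^2$ is at most $1/\delta$. For $0\le j\le\lceil1/\delta\rceil$, let $\mathcal C_j$ consist of the sums $\sum_iC_i\psi_i$, with $d\times d$ coefficients satisfying $\sum_i\|C_i\|\le\delta^{-j}$, whose sample covariance is at most $I$. Let $\hat J_j$ be the maximum over $\psi\in\mathcal C_j$ of
\[
\sum_{1\le k\le1/\delta}2^{-k}\big\|\widehat{\Cov}\big(\psi(y_{t+k}),\psi(y_t)\big)\big\|_F^2 .
\]
Choose the $j$ that minimizes $\hat J_{j+1}-\hat J_j$, and let $\hat\varphi_\delta$ be a maximizer in $\mathcal C_j$.

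\subsection{Asymptotic theory}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\Lambda$ be feasible and let $\zeta>0$. For all sufficiently small $\delta$, and then all sufficiently large $T$,
\[
\E R(\hat\varphi_\delta)\preceq R_0+\Sigma(I+\Lambda)^{-1}\Sigma+\zeta I .
\]
How small $\delta$ must be depends only on $\Lambda$, $\zeta$ and the quantities fixed in the definition of $\mathcal E^*$.
\end{theorem}

The proof uses $n$ only through the bound $\operatorname{rank}G\le(\gamma+o(1))T$. The theorem therefore also covers $n>T$ when the noise space has dimension at most $\gamma T$.

\begin{theorem}\label{thm:lower}
Let $\{\xi_t\}$ be Gaussian and let Assumptions~\ref{a1} and \ref{a3} hold. For every procedure, each of the following holds along some sequence of models satisfying Assumption~\ref{a2}.
\begin{enumerate}
\item[(i)] The noise is Gaussian and $\liminf\E\tr(R(\hat\varphi)-R_0)\ge\tr\big(\Sigma(I+\LG)^{-1}\Sigma\big)$.
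\item[(ii)] $\liminf\E\tr(R(\hat\varphi)-R_0)\ge\gamma\tr\Sigma^2$.
\item[(iii)] If the procedure returns linear rules, then $\E\tr R(\hat\varphi)\to\tr\Sigma$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and \ref{app:lower}. Write $\mathcal E_{\mathrm G}$ for the bound in (i). Let $\theta$ be the spectral radius of the map $\mathcal L(\Lambda)=\sum_{k\ne0}\Gamma_k\Lambda\Gamma_k^\top$ on symmetric matrices.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a3} the following hold.
\begin{enumerate}
\item[(a)] If $d=1$, then $\mathcal E^*=\Sigma^2\max\{\gamma,(1+\LG)^{-1}\}$.
\item[(b)] For every $d$, $\mathcal E_{\mathrm G}\le\mathcal E^*\le\mathcal E_{\mathrm G}/f_0$. If $\LG\preceq rI$, then $\mathcal E^*=\mathcal E_{\mathrm G}$. If $\Psi(rI)\succeq I$, then $\mathcal E^*=\gamma\tr\Sigma^2$.
\item[(c)] For every $d$, the error $\mathcal E^*$ is below the value $\tr\Sigma^2$ of a useless rule if and only if $\gamma<\theta/(1+\theta)$.
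\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:conc}, $s\LG$ satisfies the first inequality of \eqref{eq:feas} for $0<s\le1$. Hence $f_0\LG$ is always feasible, and $\min(\LG,r)$ is feasible when $d=1$. Since $(1+r)^{-1}=\gamma$, the two theorems give (a) and (b).

For (c) it remains to show that $\LG\ne0$ exactly when $r\theta>1$. The matrix $q$ in the proof of Lemma~\ref{lem:psi} lies between $\mathcal L(\Lambda)/(1+\|\Lambda\|\sup\|F\|)$ and $\mathcal L(\Lambda)$. If $r\theta>1$, a small multiple of a positive semidefinite Perron eigenvector of $\mathcal L$ is therefore feasible, and the iteration defining $\LG$ stays above it. Conversely, suppose $\LG\ne0$ and put $\Lambda=\LG/2$. By \eqref{eq:conc}, $r\Psi(\Lambda)\succeq(1+c)\Lambda$ for some $c>0$, and $\mathcal L(\Lambda)=\lim_{s\downarrow0}\Psi(s\Lambda)/s\succeq\Psi(\Lambda)$. Hence $r\theta>1$.
\end{proof}

\section{An example}

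Let $\xi_t$ have the autocovariances of a unit-variance AR(1) process with coefficient $\phi\neq0$, and let $\Omega=0$. With $v=(1+\phi^2)/(1-\phi^2)$ we have $\int(F^{-1}+\Lambda)^{-1}=(1+2v\Lambda+\Lambda^2)^{-1/2}$, so
\[
\LG=\frac{2(1-\gamma)\,\big((1-\gamma)v-1\big)_+}{\gamma(2-\gamma)} .
\]
Denoising is possible in the worst case exactly when $\gamma<2\phi^2/(1+\phi^2)$. Gaussian noise is least favourable exactly when $(1-\gamma)(2v-1)\le3$, and hence for all $\gamma$ if $\phi^2\le1/3$. For $\phi=0.5$ and $\gamma=0.2$ the minimax error is $0.40$, although the population projection has error zero. For $\phi=0.9$ and $\gamma=0.5$ the Gaussian term is $0.17$, but the minimax error is $0.5$.

Two questions remain open. One is the exact value of $\mathcal E^*$ for $d>1$ outside the two regimes of Corollary~\ref{cor}(b). The other is whether the bound of Theorem~\ref{thm:upper} can be reached in polynomial time.

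\appendix

\section{Asymptotic analysis of the estimator}\label{app:upper}

We write $\ip{x}{x'}=x^\top x'/N$, also for matrices. The symbols $o$ and $\op$ refer to $T\to\infty$ at fixed $\delta$. Constants in bounds that display $\delta$ do not depend on $\delta$.

\subsection{Randomly permuted matrices}

Condition on the signal path and on the unordered noise values of the first $N$ dates. The remaining randomness in these dates is a uniform permutation $\pi$. A \emph{noise matrix} has the form $(M_{\pi(t)\pi(s)})$, with $M$ nonrandom and of bounded operator norm. A \emph{noise vector} has the form $(v_{\pi(t)})$, with $\|v\|=O(\sqrt N)$. For instance, $P_G$ is a noise matrix and the columns of $\tilde a$ are noise vectors. A \emph{weight} is a vector with zero sum, norm $O(\sqrt N)$ and entries $O(\log T)$. A matrix is \emph{hollow} if its diagonal is zero.

We define two classes of vectors by a bounded number of applications of these rules.
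\begin{itemize}
\item A \emph{probe} is a nonrandom weight, or $S^ke$ with $e$ white and $k\ne0$ fixed.
\item A \emph{white} vector is a noise vector that is a weight, or a traceless diagonal noise matrix times a nonrandom weight, or a hollow noise matrix times a probe.
\end{itemize}

\begin{lemma}\label{lem:perm}
For probes $x,x'$ and any noise matrix $M$,
\begin{equation}\label{eq:free}
\ip{x}{Mx'}=\frac{\tr M}{N}\ip{x}{x'}+\op(1).
\end{equation}
Moreover, $\ip vx=\op(1)$ if $v$ is a noise vector or a white vector.
\end{lemma}

\begin{proof}
We use the following consequence of the theorem of \citet{MS}. Attach $N\times N$ matrices to the edges of a connected multigraph with $k\ge2$ vertices, loops allowed. Sum the product of the corresponding entries over all assignments of indices to vertices. The result is at most $N^{k/2}$ times the product of the operator norms, in absolute value.

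It suffices to prove \eqref{eq:free} when $M$ is hollow, or diagonal and traceless. Expand $x^\top Mx'$ as a sum over assignments of dates to the vertices of a path. The path has \emph{time edges}, which carry shifts, and \emph{noise edges}, which carry noise matrices. All these matrices are hollow. Vertices may carry nonrandom (time) weights and noise weights.

Count one \emph{defect} for each vertex without a time edge, and one for each vertex without a noise edge. By construction, defects occur only at the two ends and at the vertex carrying a diagonal $M$, and there are at most three. Each defect is accompanied by a zero-sum weight of the missing kind. The one exception is a path with a single vertex, which has time weight $x_tx_t'$. We may centre that weight, because $\tr M=0$.

Now take two copies of the path, so that there are at most six defects. Grouping the assignments by their partition $\mathcal P$ into blocks of equal dates gives
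\[
\E(x^\top Mx')^2=\sum_{\mathcal P}\frac{A(\mathcal P)B(\mathcal P)}{N(N-1)\cdots(N-|\mathcal P|+1)} .
\]
Here $A(\mathcal P)$ sums the time factors, and $B(\mathcal P)$ the noise factors, over injective assignments of indices to blocks.

By M\"obius inversion, $B(\mathcal P)$ is a bounded linear combination of unrestricted sums for coarser partitions. Such a sum vanishes if a block contains both ends of a noise edge. It also vanishes if a block is a single vertex without a noise edge. So if there are $s_B$ noise defects, at most $s_B/2$ blocks are isolated in the graph of noise edges. Up to powers of $\log T$, each isolated block contributes at most $N$, and each other component with $k$ blocks contributes at most $N^{k/2}$. Therefore $|B(\mathcal P)|\le N^{|\mathcal P|/2+s_B/4}(\log T)^{O(1)}$. The same argument bounds $A(\mathcal P)$ in terms of the number $s_A$ of time defects. Since $s_A+s_B\le6$, we get $\E(x^\top Mx')^2\le N^{3/2}(\log T)^{O(1)}$. This proves \eqref{eq:free}.

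For a noise vector $v$, apply \eqref{eq:free} to $M=vv^\top/N$. Every other white vector is a traceless noise matrix times a probe.
\end{proof}

In particular, white vectors are asymptotically orthogonal to nonzero shifts of white vectors. From now on, ``probe'' and ``white'' also cover bounded linear combinations, up to errors of norm $\op(\sqrt N)$, and apply to matrices column by column. The lemma remains valid. Truncating at $\log T$ and centring shows that $\Xi$ and its shifts are probes.

\subsection{The iteration}

Fix a feasible $\Lambda\neq0$; the theorem is trivial for $\Lambda=0$. Multiplying $\Lambda$ by a constant slightly below one and using \eqref{eq:conc}, we may assume that
\begin{equation}\label{eq:slack}
(1+c)\Lambda\preceq r_1\Psi(\Lambda),\qquad(1+c)\Lambda\preceq r_1I
\end{equation}
for some $c>0$ and $r_1<r$. Write $P_G=H+Q$, with $H=\operatorname{diag}(h_t)$ and $Q$ hollow. Put
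\[
\gamma'=\frac1N\sum_th_t,\qquad\kappa=1-\gamma',\qquad\alpha=\frac1{\kappa N}\sum_th_t(1-h_t).
\]
Jensen's inequality and $P_G^2=P_G$ give
\begin{equation}\label{eq:lev}
0\le\alpha\le\gamma',\qquad\tr Q^2=N\kappa\alpha,\qquad\tr(I-H)^2=N\kappa(1-\alpha).
\end{equation}
For small $\delta$ and large $T$ we have $r_1\gamma'\le\kappa$. By Assumption~\ref{a2}, $\Sigma+\hat\Omega_N=\sigma I+\op(1)$, where either $\sigma=1$, or $d=1$ and $\sigma\in[\Sigma,1]$ depends on the unordered noise. Let $\mathcal B=\{t:\|\tilde a_t\|>\log T\}$. With probability tending to one, $|\mathcal B|=O(T/\log^2T)$.

\begin{lemma}\label{lem:step}
Let $D$ and $V$ be symmetric matrices with $D^2\preceq r_1V$. Let $m$ be a probe with $\ip\Xi m=D+\op(1)$ and $\ip mm\preceq D^2+r_1V+\op(1)$. Put $u=(\sigma/\kappa)1_{\mathcal B^c}P^\circ m$. Then $u-\Xi D$ is white and $\ip uu\preceq D^2+V+\op(1)$.
\end{lemma}

\begin{proof}
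The projection onto the column space of $Y$ is $P_G+\tilde Z(\tilde Z^\top\tilde Z)^{-1}\tilde Z^\top$, where $\tilde Z=(I-P_G)\Xi+\tilde a$. By Lemma~\ref{lem:perm},
\begin{equation}\label{eq:spike}
\ip{\tilde Z}{\tilde Z}=\kappa\sigma I+\op(1),\qquad\ip{\tilde Z}m=\kappa D+\op(1).
\end{equation}
After truncating and centring $\Xi$, the entries of $(I-P_G)\Xi$ are linear permutation statistics with fourth moments $O(\log^4T)$. Their maximum is thus $\op(\sqrt N)$. So the diagonal of $\tilde Z(\tilde Z^\top\tilde Z)^{-1}\tilde Z^\top$ is uniformly $\op(1)$ outside $\mathcal B$. By \eqref{eq:free}, deleting the rows in $\mathcal B$ changes a noise matrix times a probe by $\op(\sqrt N)$. Up to such errors,
\begin{equation}\label{eq:u}
\kappa u=(I-H)\Xi D+Q(\sigma m-\Xi D)+1_{\mathcal B^c}\tilde aD .
\end{equation}
The columns of $\tilde a$ have mean zero, so those of $1_{\mathcal B^c}\tilde a$ have mean $\op(1)$. Also $I-H-\kappa I$ is traceless. Hence $u-\Xi D$ is white.

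By Lemma~\ref{lem:perm}, the three terms in \eqref{eq:u} are asymptotically orthogonal. Using \eqref{eq:lev}, we obtain, up to $\op(1)$,
\begin{align}
\kappa\ip uu&\preceq(1-\alpha)D\Sigma D+\alpha\big(\sigma^2\ip mm-2\sigma D^2+D\Sigma D\big)+D\hat\Omega_ND\notag\\
&=\sigma D^2+\alpha\big(\sigma^2\ip mm-2\sigma D^2\big).\label{eq:gram}
\end{align}
If $d=1$, then $\Sigma\ip mm\ge D^2-\op(1)$, so the last expression increases with $\sigma\ge\Sigma$. We may therefore set $\sigma=1$ in all cases. This gives, again up to $\op(1)$,
\[
\ip uu\preceq D^2+\frac{(\gamma'-\alpha)D^2+\alpha(\ip mm-D^2)}{\kappa}\preceq D^2+\frac{\gamma'r_1}{\kappa}V\preceq D^2+V. \qedhere
\]
\end{proof}

The last display is the heart of the argument. The noise law only moves $\alpha$ between $0$ and $\gamma'$, and the two endpoints correspond to the two constraints in \eqref{eq:feas}.

Take the start $m^0$ obtained by rounding the true $\xi_t$ to the grid of Step 1. It is a probe, and for small $\delta$ the matrix $\ip\Xi{m^0}$ has an invertible limit. Multiplying on the right by a fixed matrix, which is absorbed in the $b_{0k}$, we may take this limit to be $I$.

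Choose $s_0>0$ small and put $s_{j+1}=\min\{1,(1+c/2)s_j\}$, so that $s_\ell=1$ for some finite $\ell$. By \eqref{eq:conc} and \eqref{eq:slack}, we can successively choose small $\epsilon_j>0$ such that $\Lambda_j=s_j\Lambda+\epsilon_jI$ satisfies
\[
\Lambda_j\preceq r_1I,\qquad\Lambda_{j+1}\prec r_1\Psi(\Lambda_j).
\]
We claim that for suitable bounded coefficients, each $m^j$ is a probe with
\begin{equation}\label{eq:ind}
\ip\Xi{m^j}=I+\op(1),\qquad\ip{m^j}{m^j}\preceq I+r_1\Lambda_j^{-1}+\op(1).
\end{equation}
This holds for $j=0$ if $s_0$ and $\epsilon_0$ are small. Given \eqref{eq:ind}, Lemma~\ref{lem:step} yields $u=\Xi+e$, with $e$ white and $\ip ee\preceq\Omega+\Lambda_j^{-1}+\op(1)$. Apply to $u$ a finite filter that nearly attains \eqref{eq:filter} at $\Lambda_j$. The result is a probe, and Lemma~\ref{lem:perm} and the ergodic theorem give \eqref{eq:ind} for $j+1$.

Put $\rho=\Lambda(I+\Lambda)^{-1}$. Then $m=m^\ell\rho$ satisfies the hypotheses of Lemma~\ref{lem:step} with $D=\rho$ and $V=\rho(I-\rho)$. The coefficients used are bounded and finite in number, so those in Step 1 approximate them to within $o(1)$. This changes $m$ by $\op(\sqrt N)$. The same applies to $m$ times any bounded $d\times d$ matrix.

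\subsection{A new observation}

\begin{lemma}\label{lem:new}
With probability tending to one, the candidates include a rule $\psi^*$, depending on the model but not on the last $\lfloor\delta T\rfloor$ noise values, such that
\[
\E(\xi-\psi^*(y))(\xi-\psi^*(y))^\top\preceq\Sigma-\Sigma\rho\Sigma+\big(O(\sqrt\delta)+o(1)\big)I .
\]
\end{lemma}

\begin{proof}
Draw $t_0$ uniformly from $\mathcal I=(N,N']$ and put the new observation in row $t_0$. The noise in the first $N'$ rows then has its original law and is independent of $t_0$. In this proof, $H$, $Q$, $\tilde a$, $\tilde Z$, $\kappa$, $\alpha$ and $\sigma$ refer to these $N'$ rows. We work on the event, of probability tending to one, that $\|\tilde a\|^2=O(T)$.

The residual sum of squares $\|\tilde a\|_F^2$ is nondecreasing in the number of rows. By the pigeonhole principle we can choose $N'$ so that its last increment is $\op(T)$. Then $\sigma/\kappa$ is determined, up to $\op(1)$, without the new observation. We may thus use the response $(\sigma/\kappa)m$ in \eqref{eq:rule}, with $m$ the probe constructed above.

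Given the noise in $\mathcal I$, any bounded $N\times N$ matrix formed from the blocks of $P_G$ is a noise matrix for the first $N$ dates. So Lemma~\ref{lem:perm} gives \eqref{eq:spike} for the enlarged sample, with relative error $O(\delta)$. Put $x=\sigma m-\Xi\rho$. Up to an $\op(1)$ term and a term that is $O(\delta)$ in $L^2$,
\[
\kappa\varphi(y)=(1-h_{t_0})\rho\,\xi+\big(Qx+\tilde a\rho\big)_{t_0}.
\]
Since $Q$ is hollow, the new signal value $\xi$ appears only in the first term, and it is independent of everything else.

Average over $t_0$, and split $x$ into its first $N$ rows $x_{\mathcal A}$ and the rest $x_{\mathcal I}$. Apply Lemma~\ref{lem:perm} to each block of dates. Up to $\op(T)$:
\begin{itemize}
\item the Gram matrix of $Q_{\mathcal{IA}}x_{\mathcal A}$ is $\|Q_{\mathcal{IA}}\|_F^2\ip{x_{\mathcal A}}{x_{\mathcal A}}$;
\item $Q_{\mathcal{IA}}x_{\mathcal A}$ is orthogonal to $\tilde a_{\mathcal I}$;
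\item $\|Q_{\mathcal{II}}x_{\mathcal I}\|^2=O(\|Q_{\mathcal{II}}\|_F^2)$.
\end{itemize}
Now condition on the unordered noise of all $N'$ rows, which makes $\mathcal I$ a uniformly chosen subset. The conditional means of $\|Q_{\mathcal{IA}}\|_F^2/|\mathcal I|$ and $\|Q_{\mathcal{II}}\|_F^2/|\mathcal I|$ are at most $\kappa\alpha$ and $O(\delta)$. Those of $1-h_{t_0}$, $(1-h_{t_0})^2$ and $\tilde a_{t_0}\tilde a_{t_0}^\top$ are $\kappa$, $\kappa(1-\alpha)$ and $\kappa\hat\Omega_{N'}$. These are the quantities that gave \eqref{eq:gram}.

It follows that $\varphi(y)$ differs by $\op(1)$ from a variable $w$ with
\[
\E w\xi^\top=\rho\Sigma+O(\delta)+o(1),\qquad\E ww^\top\preceq\rho+\big(O(\sqrt\delta)+o(1)\big)I.
\]
So $\Sigma w$ satisfies the asserted bound. Let $\psi^*$ be the clipped version of $\Sigma\varphi$. Clipping makes the $\op(1)$ term negligible in $L^2$. It also moves $\Sigma w$ along the segment to the origin, which increases the error matrix by at most $\E\,\xi\xi^\top1\{\|\Sigma w\|>L\}=O(1/L)$.
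\end{proof}

\subsection{Selection}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the signal path and on the noise before the last $\lfloor\delta T\rfloor$ dates. Population moments below refer to an independent copy of the process.

We first show that every candidate is nearly affine in the signal. By \eqref{eq:spike}, with probability tending to one, $\|U^\top w\|\le C\|Y_0w\|/\sqrt T$ for all $w$ and all designs $Y_0$ of Step 2. So the columns of $U$ lie in the range of $\mathcal G=Y_0^\top Y_0$, and $U^\top\mathcal G^+U=O(1/T)$. The rule $\varphi(y)$ equals $m^\top Y_0\mathcal G^+y/(1+y^\top\mathcal G^+y)$ on that range, and zero off it. Since $x\mapsto\log(1+\|x\|^2)$ is Lipschitz, uniformly over candidates,
\[
\varphi(U\xi+\varepsilon)=e^{O(\|\xi\|/\sqrt T)}\big(A(\varepsilon)\xi+b(\varepsilon)\big),\qquad\|A(\varepsilon)\|\le C/\delta .
\]
After clipping, the exponential factor changes all moments by $o(1)$, and we drop it.

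There are $\exp\{O(L^{-7}\log(1/\delta))T+o(T)\}$ candidates. Consider a sample mean of one candidate, or of a product of two at a lag $k\le1/\delta$. By the bounded differences inequality, it deviates from its conditional mean by more than $1/L$ with probability at most $2\exp(-c\delta T/L^6)$. The conditional means are averages of uniformly bounded and uniformly Lipschitz functions of $(\xi_t,\xi_{t+k})$, so they converge uniformly by the ergodic theorem. Hence, with probability tending to one, all these sample moments are within $2/L$ of their population values.

A retained rule is therefore clipped with probability at most $2/(\delta L^2)$. For independent $\xi,\xi'$, the difference $\psi(U\xi+\varepsilon)-\psi(U\xi'+\varepsilon)$ equals $A(\varepsilon)(\xi-\xi')$ unless clipping occurs, and it never has larger norm. By H\"older's inequality, $\E[\psi(y)\mid\xi]$ is within $O(\delta^{-2}L^{-1/2})$ of an affine function in $L^2$. Passing to the classes $\mathcal C_j$ multiplies these errors by at most $\delta^{-O(1/\delta)}$, which leaves them below $\delta^2$.

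Let $\bar\xi=\Sigma^{-1/2}\xi$, with autocovariances $\bar\Gamma_k$, and put $B_\psi=\Cov(\psi(y),\bar\xi)$. Because the noise is independent over time, the criterion of Step 3 equals $J(B_\psi^\top B_\psi)+O(\delta^2)$, where
\[
J(X)=\sum_{1\le k\le1/\delta}2^{-k}\tr\big(X\bar\Gamma_kX\bar\Gamma_k^\top\big).
\]
For $X,\Delta\succeq0$ and small $\delta$,
\begin{equation}\label{eq:J}
J(X+\Delta)\ge J(X)+J(\Delta)\ge J(X)+c\|\Delta\|^2 .
\end{equation}
Indeed, if $v$ is a top unit eigenvector of $\Delta$, then $J(\Delta)\ge\|\Delta\|^2\sum_k2^{-k}(v^\top\bar\Gamma_kv)^2$. The sum is bounded below by Assumption~\ref{a1} and compactness. Since the $\hat J_j$ are increasing and bounded, the chosen $j$ has $\hat J_{j+1}-\hat J_j=O(\delta)$.

By Markov's inequality, $\psi^*$ is retained with probability $1-O(\delta)-o(1)$. On that event, stack $\hat\varphi_\delta$ and $\psi^*$ into a rule $\chi$. Let $K=\Cov\chi+\delta I$ and $X=B_\chi^\top K^{-1}B_\chi$. Ridge regression gives
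\[
I-X=\min_C\big\{\Cov(\bar\xi-C\chi)+\delta CC^\top\big\}.
\]
Put $\hat X=B_{\hat\varphi_\delta}^\top B_{\hat\varphi_\delta}$. Using each half of $\chi$ in turn shows that
\[
X\succeq\hat X-O(\delta)I,\qquad X\succeq I-\Sigma^{-1/2}\Cov(\xi-\psi^*)\Sigma^{-1/2}-O(\delta)I .
\]
The rule $(1-\delta)(X^+)^{1/2}B_\chi^\top K^{-1}\chi$ has covariance at most $(1-\delta)^2I$ and a coefficient matrix of norm at most $\delta^{-1/2}$. It therefore belongs to $\mathcal C_{j+1}$, and its value of $B^\top B$ is $(1-\delta)^2X$. Hence $J(X)\le J(\hat X)+O(\delta)$, and \eqref{eq:J} gives $\|X-\hat X\|=O(\sqrt\delta)$. Since $\Cov\hat\varphi_\delta\preceq(1+O(\delta^2))I$, we conclude that
\[
R(\hat\varphi_\delta)\preceq\Sigma^{1/2}(I-\hat X)\Sigma^{1/2}+O(\delta)I\preceq\Cov(\xi-\psi^*)+O(\sqrt\delta)I .
\]
On the remaining event use $R\preceq\Sigma$. Take expectations and apply Lemma~\ref{lem:new}, noting that $\Sigma-\Sigma\rho\Sigma=R_0+\Sigma(I+\Lambda)^{-1}\Sigma$.
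\end{proof}

\section{Least favourable noise}\label{app:lower}

We now omit the appended constant. Let $z_t=\xi_t+\eta_t$ with $\eta_t$ i.i.d.\ $\mathcal N(0,\Omega)$, and let $\{g_t\}$ be i.i.d.\ in $\R^{n-d}$ and independent of $\{(\xi_t,\eta_t)\}$. Let $y_t$ be an invertible linear image of $(z_t,g_t)$. Every such model satisfies Assumption~\ref{a2}. We put a prior on the linear map, since a bound on the average over the prior holds for at least one model.

Append $J$ independent test observations, whose $z$-values form the matrix $Z_0$. We have $\E[\xi\mid y]=\Sigma z$, and least squares on the test sample does at least as well there as the population coefficients. Hence
\begin{equation}\label{eq:test}
\E\tr(R(\hat\varphi)-R_0)\ge J^{-1}\E\|(I-\Pi)Z_0\Sigma\|_F^2 ,
\end{equation}
where $\Pi$ is a projection of rank at most $p+1$ computed from the $T+J$ observations.

\subsection{Intermittent noise}

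\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
Let $g_t$ be standard Gaussian with probability $n/T-T^{-1/4}$, and zero otherwise. Let $y_t=(z_t+\lambda\beta^\top g_t,\,g_t)$, where $\beta$ has independent standard Gaussian entries. Take $J=\lceil\log T\rceil$. With probability tending to one, at most $n-2d-p$ of the $g_t$ are nonzero, and these are linearly independent.

For fixed $T$, let $\lambda\to\infty$. In total variation, the test values $z_t$ with $g_t\ne0$ become independent of all observations. So the right side of \eqref{eq:test} is at least $(\gamma-o(1))\tr\Sigma^2$ if $\lambda$ grows fast enough with $T$. This proves (ii).

For (iii), a linear combination of the outputs has the form $w_1^\top z+(\lambda\beta w_1+w_2)^\top g$, where $w_2$ ranges over a data-dependent space of dimension at most $p$. Project $\beta$ orthogonally to that space and to the sample values of $g_t$. Conditionally on the data, this leaves a standard Gaussian matrix with at least $d$ rows. Thus $\|\lambda\beta w_1+w_2\|/\|w_1\|\to\infty$ in probability as $\lambda\to\infty$, uniformly over these combinations. The rule therefore explains a vanishing fraction of the variance of $\xi$.
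\end{proof}

\subsection{Gaussian noise}

Let $g_t\sim\mathcal N(0,I)$. Fix a small $\delta>0$, and put $J=\lceil\delta T\rceil$, $N=T+J$ and $\kappa=1-\gamma/(1+\delta)$. The matrices $Y$, $Z$ and $G$ now contain all $N$ rows. Given $Z$, the column space $\mathcal S$ of $Y$ is uniform among the $n$-dimensional subspaces containing the columns of $Z$. We first choose a prior under which $Y$ reveals little beyond $\mathcal S$.

\begin{lemma}\label{lem:flag}
There are priors on the linear map such that, up to $o(1)$ in total variation, $Y$ is a randomized function of an orthonormal basis $O$ of $\mathcal S$ with conditional mutual information $\mathrm I(Z;O\mid\mathcal S)=o(N)$.
\end{lemma}

\begin{proof}
Put $n_j=n-j+1$ and $N_j=N-j+1$, and fix $\epsilon>0$. For $j\le n-d$, let the $j$th column of $Y'$ be $G_j+Z\beta_j$, with independent $\beta_j\sim\mathcal N(0,\tau_jI)$ and
\[
\tau_j=\frac{(N-n)n}{Nn_j^2}\,1\{n_j\ge\epsilon n\}.
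\]
Let the last $d$ columns be $Z$ times a standard Gaussian $d\times d$ matrix. Write $Y'=OB$ by Gram--Schmidt, and put $Y=Y'B'$ with $B'$ independent. The group of upper triangular matrices with positive diagonal is solvable, hence amenable \citep{BM}. So the law of $B'$ on this group can be chosen to make $BB'$ arbitrarily close in total variation to being independent of $(Z,O)$.

When $I/2\preceq Z^\top Z/N\preceq2I$ fails, an event of vanishing probability, replace $O$ by a uniform basis of $\mathcal S$. The information is at most the mean Kullback--Leibler divergence, given $Z$, between the law of $O$ and that of a uniform basis of $\mathcal S$. We bound this divergence one column $o_j$ at a time.

Let $Z_j$ be the projection of $Z$ orthogonally to $o_1,\dots,o_{j-1}$. Put $\Theta_j=Z_j^\top Z_j$ and $u_j=\Theta_j^{-1/2}Z_j^\top o_j$, so that $\Theta_{j+1}=\Theta_j^{1/2}(I-u_ju_j^\top)\Theta_j^{1/2}$. For $j\le n-d$, the vector $o_j$ is conditionally a normalized $\mathcal N(0,I+\tau_jZ_jZ_j^\top)$ vector in dimension $N_j$. For a uniform basis, $u_j$ consists instead of $d$ coordinates of a uniform unit vector in dimension $n_j$. With $A_j=I-(I+\tau_j\Theta_j)^{-1}$, the conditional log-likelihood ratio is
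\begin{multline*}
\frac d2\log\frac{N_j}{n_j}-\frac12\log\det(I+\tau_j\Theta_j)-\frac{N_j}2\log(1-u_j^\top A_ju_j)\\
+\frac{N-n}2\log(1-\|u_j\|^2)+O(1/n_j).
\end{multline*}

For $n_j\ge\epsilon n$, the conditional mean of $u_ju_j^\top$ is $(I+\tau_j\Theta_j)/N_j+o(1/N)$, and $\E\|u_j\|^4=O(N^{-2})$. The mean recursion for $\Theta_j$ is solved by $\Theta_j^*=(Nn_j/n)I$, because $I+\tau_j\Theta_j^*=(N_j/n_j)I$. Since $Z^\top Z/N\to I$, the inequalities of Doob and Gronwall give $\E\max_j\|\Theta_j-\Theta_j^*\|=o(N)$ over this range. At $\Theta_j^*$ the first two terms of the display cancel, and so do the quadratic parts of the next two. These columns therefore contribute $o(N)$.

For the other $j\le n-d$ we have $\tau_j=0$, and the display is at most $\frac d2\log(N/n_j)+O(1)$. Their total is $O(\epsilon\log(1/\epsilon))N$. The last $d$ columns are normalized Gaussian vectors in dimension at most $d$. They contribute at most $d^2$ times the mean logarithm of the condition number of $\Theta_{n-d+1}$. This is bounded, because $\Theta_{n-d+1}\preceq2NI$ and $\sum_j\E[-\log(1-\|u_j\|^2)]=O(1)$. Finally let $\epsilon\to0$ slowly.
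\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
\emph{Reduction to $\mathcal S$.} By Lemma~\ref{lem:flag}, we may assume that $\Pi$ is computed from $O$ and independent randomness. Reveal also the coordinates of $\Pi Z_0$ in an orthonormal basis of the range of $\Pi$, rounded to integers. These have entropy $O(\log N)$. The resulting data $\mathcal D$ determine $\Pi Z_0$ up to $O(1)$, and $\mathrm I(Z;\mathcal D\mid\mathcal S)=o(N)$.

Fix $s>0$, and let $Z^{(t)}$ be $\sqrt t\,Z$ plus independent standard Gaussian noise. By the identity of \citet{GSV}, the derivative in $t$ of the mutual information between $Z$ and $Z^{(t)}$ is half the minimum mean squared error. Hence
\[
\int_0^{s/2}\E\big\|\E[Z\mid\mathcal D,Z^{(t)}]-\E[Z\mid\mathcal S,Z^{(t)}]\big\|_F^2\,dt\le2\,\mathrm I(Z;\mathcal D\mid\mathcal S)=o(N).
\]
So for some $t\le s/2$, the right side of \eqref{eq:test} is at least $J^{-1}$ times the Bayes error for $Z_0\Sigma$ given $(\mathcal S,Z^{(t)})$, minus $o(1)$.

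\emph{A Cram\'er--Rao bound.} Let $C$ be the covariance operator of $Z$ on $\R^N\otimes\R^d$. By the Blaschke--Petkantschin formula, the conditional density of $Z$ on $\mathcal S\otimes\R^d$, given $\mathcal S$, is proportional to its prior density times $\det(Z^\top Z)^{(N-n)/2}$. Given also $Z^{(t)}$, the Hessian of the negative log-density is the compression to $\mathcal S\otimes\R^d$ of
\[
C^{-1}+tI-(N-n)\,I\otimes(Z^\top Z)^{-1},
\]
plus a positive semidefinite term of trace $O(N\|(Z^\top Z)^{-1}\|)$. The posterior mean of this Hessian is the Fisher information matrix of the posterior. It is positive definite, and its inverse is a lower bound for the posterior covariance.

Let $\mathcal K$ be the compression of $C^{-1}-\kappa I$. Since $\E\|N(Z^\top Z)^{-1}-I\|\to0$, with probability tending to one the Fisher information is at most $\mathcal K+sI$ plus a positive semidefinite matrix of bounded rank. Two conclusions follow. First, only boundedly many eigenvalues of $\mathcal K$ lie below $-s$. Second, the posterior covariance dominates $W_s=(\mathcal K_++sI)^{-1}$, up to a term of bounded rank and norm. Here $\mathcal K_+$ is the positive part, and $W_s$ is extended by zero outside $\mathcal S\otimes\R^d$.

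Let $X(s)$ be the average of the $d\times d$ diagonal blocks of $W_s$ over all dates, and let $X_0(s)$ be their average over the test dates. Pass to a subsequence along which the underlying matrix-valued spectral measures converge in law, and use the same notation for the limits. Since $s$ was arbitrary, the limiting measures live on $[0,\infty)$. Thus $X$ and $X_0$ are analytic on $(0,\infty)$. Moreover $0\prec X(s)\preceq I$, because the conditional mean of $Z^\top Z/N$ tends to $I$. The lower limit of \eqref{eq:test} along the subsequence is at least $\E\tr(\Sigma X_0(s)\Sigma)$.

\emph{The limit.} For large $s$ we have $A=C^{-1}+(s-\kappa)I\succeq I$. Up to bounded rank, $W_s$ is then the covariance $W$ of $\mathcal N(0,A^{-1})$ conditioned on $N-n+d$ constraints $v_i^\top Z=0$, with independent standard Gaussian $v_i\in\R^N$. Put $V_i=v_i\otimes I_d$, and let $W^i$ be the covariance with constraint $i$ omitted. The Woodbury identity gives
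\[
I-WA=\sum_iW^iV_i\,(V_i^\top W^iV_i)^{-1}V_i^\top .
\]
The matrix $W^i$ is independent of $v_i$ and differs from $W$ by rank at most $d$. By concentration of Gaussian quadratic forms, for any bounded nonrandom $B$,
\[
\tr B\big(I-W(A+\kappa I\otimes X(s)^{-1})\big)=\op(N).
\]
By a finite net argument, $B$ may depend continuously on $X(s)$. So the block averages of $W$ agree asymptotically with those of $(C^{-1}+I\otimes\Lambda)^{-1}$, where $\Lambda=sI+\kappa(X(s)^{-1}-I)$. With $w=\delta/(1+\delta)$, Szeg\H o's theorem yields, in the limit,
\begin{equation}\label{eq:fp}
X(s)=(1-w)\int(F^{-1}+\Lambda)^{-1}+w(I+\Lambda)^{-1},\qquad X_0(s)=(I+\Lambda)^{-1}.
\end{equation}
Since $X(s)\preceq I$, we have $\Lambda\succeq sI$ for all $s>0$. Both sides of \eqref{eq:fp} are therefore analytic on $(0,\infty)$, and the equations hold for every $s>0$.

They imply $X(s)^{-1}\preceq I/f_0+\Lambda$, so $(1-\kappa)\Lambda\preceq(s+1/f_0)I$ and $\Lambda$ is bounded. Any limit point of $\Lambda$ as $s,\delta\to0$ satisfies $\Lambda=(1-\gamma)(\Psi(\Lambda)+\Lambda)$, that is, $\Lambda=r\Psi(\Lambda)$. Hence it is at most $\LG$. So $X_0(s)\succeq(I+\LG)^{-1}-\zeta I$ for any $\zeta>0$, once $s$ and $\delta$ are small. A diagonal choice of models completes the proof.
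\end{proof}

\end{document}
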